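# The Critical Fractional Order of Distributed Policy Evaluation with a Shared Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent policy evaluation, the local costs differ only by linear terms. We ask how far this lets a common Caputo order $\alpha$ of the primal-dual dynamics be raised above one. The dynamics start with zero velocity, and convergence is required on every connected weighted undirected graph and in every dimension. For a shared strongly convex quadratic loss, the largest admissible order is $4/3$. For shared smooth strongly convex losses with condition number at most $\kappa$, the critical order is $1+(c_*+o(1))/\ln\kappa$ as $\kappa\to\infty$, where $c_*\approx0.71$ is defined by a pantograph equation. If the agents may have different Hessians, then for large $\kappa$ the order $1+\kappa^{-1/4}$ already fails.

## 1. Introduction

Dai et al. [1] write multiagent policy evaluation as a consensus problem and solve it by primal-dual dynamics with Caputo orders $\alpha_1$ and $\alpha_2$. Their theorems concern the cases $0<\alpha_1,\alpha_2<1$ and $1<\alpha_1<2$, $\alpha_1+\alpha_2=2$. Related dynamics solve Sylvester equations [2]. For centralized convex problems, Liang et al. [3] treat orders up to one, and the recent overview [4] supports higher orders by simulation. We know of no earlier convergence theorem for these dynamics with nonquadratic costs and both orders above one.

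The problem in [1] has a feature that its analysis does not exploit. All agents see the same states, and the private rewards enter the costs linearly, so the agents share their curvature. How much order does this sharing buy, and does the gain survive when the ridge penalty is replaced by a general convex regularizer?

Our convergence proof uses the multipliers of Zames and Falb [5], their extensions to repeated nonlinearities [6, 7], and the homotopy argument of [8]. Such tools were applied to optimization algorithms in [9]. Our counterexample builds on the phase limitations of Megretski, as developed in [10], and on the cycles that Goujaud et al. [11] obtain by projecting onto a convex hull. What we add is a multiplier that couples time scales to the heat flow of the graph, a matching family of hierarchical networks, and a way to start an oscillation from zero Caputo data.

The contributions are as follows:

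(1) For shared strongly convex quadratic losses, convergence on all graphs holds exactly up to order $4/3$.

(2) For every $c<c_*$ and all large $\kappa$, the dynamics converge globally on all graphs, for all shared losses with condition number at most $\kappa$, whenever $1<\alpha\le1+c/\ln\kappa$.

(3) For every $c>c_*$ and all large $\kappa$, this fails at every order in $[1+c/\ln\kappa,4/3]$, even from the zero initialization of [1].

Section 2 formulates the problem, and Section 3 proves these results. Section 4 evaluates $c_*$ and treats different Hessians and unequal orders. Section 5 concludes.

## 2. Problem Formulation

### 2.1. Notations

Let $\mathcal F_\kappa$ be the class of $1$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $\kappa$-Lipschitz gradient, with $d$ arbitrary. We write
$$K=\ln\kappa,\qquad H=K/\alpha,\qquad u_+=\max(u,0),\qquad \bar u=(u+1)/2 .$$
Complex spaces are regarded as real Euclidean spaces. The letter $C$ denotes positive constants that may change from line to line.

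### 2.2. Graph Theory and Fractional Calculus

**Assumption 1.** The graph is finite, undirected and connected, with positive edge weights.

Its Laplacian $L$ acts on the agent index, and $e^{-tL}$ is doubly stochastic for $t\ge0$. We denote the Caputo derivative by $\mathcal D^\alpha$, the fractional integral by $\mathcal D^{-\alpha}$, and the Mittag-Leffler function by $E_\alpha$. Initial velocities are always zero.

**Lemma 1** (see [12, 13]). *Let $1<\alpha<2$. The solution of $\mathcal D^\alpha x=\mathcal Ax$ is $E_\alpha(\mathcal At^\alpha)x(0)$. It is $O(t^{-\alpha})$ if all eigenvalues $z$ of $\mathcal A$ are nonzero and satisfy $|\arg z|>\alpha\pi/2$. A nonzero eigenvalue with $|\arg z|<\alpha\pi/2$ gives an exponentially growing mode. Moreover, $E_\alpha(-x)\sim1/(\Gamma(1-\alpha)x)$ as $x\to\infty$, and this relation may be differentiated.*

**Lemma 2** (Wells; see [14, Section 1 and Theorem 3.4]). *Let a real function $\Psi_0$ and a vector field $\Psi_1$ on an arbitrary subset of a Euclidean space satisfy*
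$$|\Psi_0(P')-\Psi_0(P)-\langle\Psi_1(P),P'-P\rangle|\le\delta|P'-P|^2,\qquad|\Psi_1(P')-\Psi_1(P)|\le\delta|P'-P|.$$
*Then $\Psi_0$ has a global extension $\Psi$ whose gradient extends $\Psi_1$ and is $C\delta$-Lipschitz, with $C$ absolute.*

### 2.3. Policy Evaluation

In [1], agent $a$ has the cost
$$\tfrac12\|\hat A\theta-\hat b_a\|^2_{\hat C^{-1}}+\mathcal R(\theta),$$
where $\hat A$ and $\hat C$ are common, $\hat b_a$ comes from the local rewards, and $\mathcal R$ is a ridge penalty. We allow any smooth strongly convex $\mathcal R$. Up to a constant, the cost is then $f(\theta)-\langle b_a,\theta\rangle$ with a common loss $f$.

Conversely, every $f\in\mathcal F_\kappa$ and all vectors $b_a$ arise in this way. It suffices to scale tabular features so that $0\prec\hat A^T\hat C^{-1}\hat A\prec I$, and to absorb the rest of $f$ into $\mathcal R$.

With equal orders, the algorithm of [1] reads
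$$\mathcal D^\alpha\theta_a=-\nabla f(\theta_a)+b_a-(L\theta)_a-(L\lambda)_a,\qquad \mathcal D^\alpha\lambda_a=(L\theta)_a. \tag{1}$$
The right side is globally Lipschitz, so the associated Volterra equation has a unique global solution. Multiplying $f$, $b$ and $L$ by one constant only rescales time, which justifies the normalization in $\mathcal F_\kappa$.

Let $\theta^*$ minimize the sum of the costs. An equilibrium $(\mathbf 1\otimes\theta^*,\lambda^*)$ exists by Assumption 1. We say that (1) *converges* if $\theta_a(t)\to\theta^*$ for all $a$, for all vectors $b_a$ and all initial values.

## 3. Fractional Order Dynamics with a Shared Loss

Eliminating $\lambda$ on an eigenspace of $L$ with eigenvalue $\ell$ produces the symbol
$$w(z,\ell)=z+\ell+\ell^2/z,\qquad z=s^\alpha .$$

**Theorem 1.** *Let $1<\alpha<2$, and let $f$ be a strongly convex quadratic. Then (1) converges on every graph satisfying Assumption 1 if and only if $\alpha\le4/3$. In that case the error is $O(t^{-\alpha})$.*

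*Proof.* Diagonalize $L$ and the Hessian, and let $h>0$ be an eigenvalue of the Hessian. For $\ell=0$ the error is a multiple of $E_\alpha(-ht^\alpha)$. For $\ell>0$ the eigenvalues of the error system solve
$$z^2+(h+\ell)z+\ell^2=0.$$
They are either negative, or satisfy $\cos\arg z=-(h+\ell)/(2\ell)<-1/2$. Hence $|\arg z|>2\pi/3$, and this bound is approached as $\ell\to\infty$. The eigenvectors have nonzero primal parts, so Lemma 1 gives both directions. ∎

We now define the constant for general losses. Let $N$ be the entire solution of the pantograph equation
$$N'(x)=-4N(x)-4\int_{x/2}^xN(y)\,dy,\qquad N(0)=1. \tag{2}$$

**Definition 1.** The number $c_*$ is the smallest positive zero of
$$\Delta(c)=N(c)-2\int_{c/2}^c\big(e^{2x-c}-1\big)N(x)\,dx .$$

This zero exists. We have $\Delta(0)=1$, and $\Delta$ is negative at the first positive zero of $N$, if there is one. So if $\Delta\ge0$ on $[0,c]$, then $N$ is positive and decreasing there, and $\Delta(c)\le N(c)(2+c-e^c)$. It follows that $0<c_*<1.2$ and that $N>0$ on $[0,c_*]$.

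Both remaining proofs use the coordinates $|z|=\kappa^u$ and $\ell=\kappa^v$. The linear part of (1) lacks passivity in two zones, with opposite phases:
$$\text{(I)}\quad \max(0,v)<u<1,\qquad\qquad\text{(II)}\quad u<v,\quad 0<2v-u<1 .$$
The constant $c_*$ measures how much phase a single multiplier can supply to both zones.

**Theorem 2.** *For every $c_0<c_*$ there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $1<\alpha\le1+c_0/\ln\kappa$, then (1) converges for every $f\in\mathcal F_\kappa$ and every graph satisfying Assumption 1.*

*Proof.* We may assume $c_0>0$. Fix $c\in(c_0,c_*)$.

*Step 1: weights.* Put $m_0(u)=e^{-cu}N(c-cu)$ on $[0,1]$, and $m_0(u)=m_0(1)$ for $u>1$. Define
$$\mu(u,v)=2c\int_0^1\mathbf 1_{\{u\le y\le v\}}\,e^{c(y-u_+)}m_0(y)\,dy .$$
Extend $m_0$ to $u<0$ by solving $m_0'=cm_0+c\mu(u,\bar u)$. By Fubini's theorem, $m_0(u)=\Delta(c)e^{cu}$ for $u\le-1$. Thus $m_0>0$ everywhere, and $\ln m_0$ is Lipschitz. Set
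$$m(u,v)=m_0(u)+\mu(u,\min(v,\bar u)),\qquad p(u)=c\,m(u,\infty)\mathbf 1_{\{u\le1\}},$$
$$q(u,v)=c\,[m_0(u)+m(u,v)]\,\mathbf 1_{\{0\le u\le\min(v,1)\}} .$$
The function $q(u,\cdot)$ is nondecreasing, so it defines a measure $q(u,dv)$.

On $(0,1)$, equation (2) says that $m_0'=3cm_0+2c\mu(u,\bar u)$. Hence $m_0'=p+q(\cdot,\infty)$ almost everywhere on $\mathbb R$. Define also
$$\tilde m(u,v)=m_0(u)+\int_u^\infty q(y,v)\,dy,\qquad g(u,v)=q(u,\infty)-q(u,v)-p(u).$$
The functions $m$ and $\tilde m$ are bounded and Lipschitz. Moreover,
$$|g|\le Cm_0,\qquad m_0\le\tilde m\le m_0+C\mathbf 1_{\{v\ge0\}}.$$
Since $-\partial_u\mu=c(2m_0+\mu)$ for $0<u<v\le1$, the definitions give
$$\begin{aligned}&\tilde m=m_0,\quad g=cm_0&&\text{if }\max(0,v)<u<1,\\&\tilde m=m,\quad\ \ g\le-cm&&\text{if }u<v<\bar u .\end{aligned}\tag{3}$$

*Step 2: the multiplier.* With $T_y=e^{-Hy}$, let
$$M(\omega,\ell)=\int p(y)\Big(1-\frac1{1-i\omega T_y}\Big)dy+\iint\Big(1-\frac{\exp(-\kappa^{-v'}\ell)}{1+i\omega T_y}\Big)q(y,dv')\,dy .$$
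Write $\omega=e^{Hu}$ and $\ell=\kappa^v$, allowing $v=-\infty$. Take independent random variables $\xi,\zeta,\gamma$ such that

- $\mathbb P(\xi>t)=1/(1+e^{2t})$;
- $\zeta$ has density $1/(\pi\cosh t)$;
- $e^{-\gamma}$ is exponential with mean one.

We have $\exp(-\kappa^{v-v'})=\mathbb P(v'>v+\gamma/K)$ and $1-(1\pm ix)^{-1}=(x^2\pm ix)/(1+x^2)$. Substituting these identities gives
$$\operatorname{Re}M=\mathbb E\,\tilde m\Big(u+\frac\xi H,v+\frac\gamma K\Big),\qquad \operatorname{Im}M=\frac\pi{2H}\,\mathbb E\,g\Big(u+\frac\zeta H,v+\frac\gamma K\Big). \tag{4}$$
The variables have exponential tails and $\ln m_0$ is Lipschitz. Therefore $\operatorname{Re}M>0$ and $|\arg M|\le C/K$, uniformly in $\omega$ and $\ell$.

*Step 3: positivity.* Let $z=(i\omega)^\alpha$ and $G=(w(z,\ell)+1)^{-1}+\kappa^{-1}$. We claim that, for large $\kappa$,
$$\operatorname{Re}(MG)>0\qquad\text{for all }\omega>0,\ \ell\ge0. \tag{5}$$
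Put $\psi=\alpha\pi/2$, which is less than $2\pi/3$ for large $\kappa$. If $t=\ell/|z|\le1$, then
$$w=(1-t^2)z+\ell(1+2t\cos\psi),$$
so $\arg w\in[0,\psi]$. Since $w$ is invariant under $z\mapsto\ell^2/z$, we have $\arg w\in[-\psi,0]$ when $\ell>|z|$. In both cases,
$$|\arg G|\le|\arg(w+1)|\le|\arg w|\le\psi\le\frac\pi2+\frac{\pi c_0}{2K}. \tag{6}$$

Suppose that (5) fails along a sequence with $\kappa\to\infty$. Since $\arg M\to0$, all three angles in (6) tend to $\pi/2$. Comparing the real parts of $w$, $w+1$, $(w+1)^{-1}$ and $G$ shows that $|w|\to\infty$ and $|w|/\kappa\to0$. The formula for $w$ also forces $\min(\ell/|z|,|z|/\ell)\to0$. After passing to a subsequence, one of two cases holds.

In the first case, $\ell/|z|\to0$. Then $|w|\sim\kappa^u$ and $\arg G\to-\pi/2$, while $Ku$, $K(1-u)$ and $K(u-v)$ all tend to infinity. The random points in (4) lie in the first region of (3) with probability tending to one. Hence $K\arg M\to\pi c/2$. Since $c>c_0$, inequality (6) gives $|\arg(MG)|<\pi/2$ eventually, a contradiction.

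In the second case, $|z|/\ell\to0$. Then $|w|\sim\kappa^{2v-u}$ and $\arg G\to\pi/2$, while $K(v-u)$ and $K(\bar u-v)$ tend to infinity. We show that $\limsup K\arg M\le-\pi c/2$, which gives the same contradiction.

If $u$ stays bounded, this follows from (4) and the second line of (3). If $u\to-\infty$, then
$$\mathbb P(v+\gamma/K\ge0)\le\kappa^v\le\kappa^{\bar u}=o(m_0(u)),$$
so $\operatorname{Re}M\sim m_0(u)$. Also $g(y,\cdot)=-cm_0(y)$ for $y\le-1$, so dominated convergence gives $\operatorname{Im}M\sim-\pi cm_0(u)/(2H)$. This proves (5).

*Step 4: convergence.* Fix the graph and $f$. Define
$$\varphi(x)=f(\theta^*+x)-f(\theta^*)-\langle\nabla f(\theta^*),x\rangle-\tfrac12|x|^2,$$
which is convex and the same for all agents. Put $x_a=\theta_a-\theta^*$ and $Y_a=\nabla\varphi(x_a)$. Then
$$x=x^0-k*Y,\qquad \hat k(s)=(w(s^\alpha,L)+1)^{-1},$$
where $x^0$ solves the error system with $\varphi=0$. By Theorem 1, $x^0=O(t^{-\alpha})$, so $x^0\in L^2$. The proof of that theorem shows that $\hat k$ has no poles in the closed right half-plane. It is bounded there and is $O(|s|^{-\alpha})$. Thus $k\in L^2$, and convolution with $k$ is bounded on $L^2$.

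Suppose first that $x\in L^2$, and extend all signals by zero to $t<0$. Set
$$X_a=x_a-Y_a/\kappa,\qquad V_a=\varphi(x_a)-|Y_a|^2/(2\kappa).$$
The standard inequality for convex functions with $\kappa$-Lipschitz gradient gives $\langle Y_a,X_a\rangle\ge0$ and
$$\langle Y_a(t),X_a(t)-X_{a'}(t')\rangle\ge V_a(t)-V_{a'}(t').$$
This holds for different agents because $\varphi$ is shared. Summing and integrating, we obtain
$$\int\langle Y(t),X(t)-PX(t-T)\rangle\,dt\ge0$$
for every doubly stochastic $P$ and every real $T$. The matrix $M(\omega,L)$ is a finite positive mixture of the symbols $I-Pe^{-i\omega T}$. Hence
$$\operatorname{Re}\int\hat Y^*(M+\delta)\hat X\,d\omega\ge0\qquad\text{for every }\delta\ge0.$$

For each eigenvalue of $L$, the function $G$ has positive real limits at $\omega=0$ and $\omega=\infty$. By (5) and compactness, some small $\delta>0$ therefore makes $\operatorname{Re}((M+\delta)G)$ bounded below by a positive constant. Since $\hat X=\hat x^0-G\hat Y$, it follows that $\|Y\|_2\le C\|x^0\|_2$, and thus $\|x\|_2\le C\|x^0\|_2$.

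The same bound holds for every input $x^0\in L^2$, with $\varphi$ replaced by $\sigma\varphi$ for any $\sigma\in[0,1]$. We now use the homotopy of [8]. If all solutions lie in $L^2$ for one value of $\sigma$, causality gives the bound on every finite interval. A small-gain estimate then extends the property to $\sigma+\sigma_0$, with $\sigma_0>0$ independent of $\sigma$. Starting at $\sigma=0$, we reach $\sigma=1$.

Finally, $k*Y$ is a convolution of two $L^2$ functions, so it tends to zero. Hence $x(t)\to0$. ∎

The converse needs weights that are dual to those of Step 1.

**Lemma 3.** *For every $c_1>c_*$ there are numbers $0<v_1<\dots<v_J<1$, $u_*$ and $\eta>0$, and smooth nonnegative functions $B_0,\dots,B_J$, with the following properties. The support of $B_0$ lies in $(0,1)$, and that of $B_j$ lies in $(2v_j-1,v_j)$ for $j\ge1$. For $1\le j\le J+1$, put*
$$D_j=B_0-\sum_{1\le l<j}B_l,\qquad R_j(u)=\sum_{0\le l<j}\int_u^\infty B_l+\sum_{l\ge j}\int_{\mathbb R}B_l .$$

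*(a) The inequality $c_1R_j-|D_j|\ge\eta$ holds on $\mathbb R$ for $j\le J$, and on $(-\infty,u_*]$ for $j=J+1$.*

*(b) We have $D_{J+1}=0$ on $[u_*-\eta,\infty)$, and $B_0(u_*),B_J(u_*)>0$.*

*Proof.* Take $c=c_*$, and solve on $[0,1]$ the linear Volterra equation
$$-Z'=4cZ+2c\big(e^{c(1-2u)_+}-1\big)+4c^2\int_{(2u-1)_+}^uZ,\qquad Z(0)=1. \tag{7}$$
The function $\tilde N(u)=N(c-cu)$ satisfies $\tilde N'=4c\tilde N+4c^2\int_u^{\bar u}\tilde N$. When $(Z\tilde N)'$ is integrated over $[0,1]$, the two double integrals cancel by Fubini's theorem. What remains is $Z(1)=\Delta(c)=0$.

Let $u_1\in(0,1]$ be the first zero of $Z$. Put $S(u)=e^{-cu}$ on $[-1,0]$ and $S(u)=e^{cu}Z(u)$ on $[0,u_1]$. For $0\le v\le u_1$ and $u\le v$, define a continuous function $Q(u,v)$ by
$$Q=0\ \ (u\le2v-1),\qquad \partial_uQ=cS\ \ (2v-1<u<0),\qquad \partial_uQ=c(2S+Q)\ \ ((2v-1)_+<u\le v).$$
Define $B=cS$ on $(-1,0)$ and $B(u)=c(2S(u)+Q(u,u))$ on $[0,u_1]$. Let $B_0=B-cS$ on $(-1,u_1]$, and let both functions vanish elsewhere. Then $B_0\ge0$, with support in $[0,u_1]$. Solving for $Q$ gives
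$$Q(u,u)=e^{cu}\Big(e^{c(1-2u)_+}-1+2c\int_{(2u-1)_+}^uZ\Big).$$
Thus (7) says that $B_0+B=-S'$, and so $\int_u^\infty(B_0+B)=S(u)$ on $[-1,u_1]$.

Let $F(u,v)=\partial_uQ(u,v)$ for $u\le v$, and $F(u,v)=B(u)$ for $u>v$. Then $F(\cdot,0)=B$, and $F$ is nonincreasing in $v$. On $[-1,u_1]$ we have
$$0\le F(u,v)\le c\Big(2S(u)+\int_{-\infty}^uF(y,v)\,dy\Big),\qquad B_0-B=-cS .$$

Choose an integer $J$, and put $\epsilon=1/J$ and $v_j=ju_1/J$. Set
$$B_j=F(\cdot,v_{j-1})-F(\cdot,v_j)\quad(1\le j<J),\qquad B_J=F(\cdot,v_{J-1}).$$
The preceding bounds give $|D_j|\le c_*R_j$ for all $j\le J+1$. Each $B_j$ with $j\ge1$ is supported in $[2v_j-1-2\epsilon,v_j]$, and $\int B_J>0$.

Convolve all these functions with one smooth probability density supported in $[-\epsilon,\epsilon]$. This preserves the inequalities. Put $u_*=u_1+2\epsilon$. Add to both $B_0$ and $B_J$ the same small nonnegative bump, supported in $[u_1+\epsilon,u_1+3\epsilon]$ and positive at $u_*$.

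This leaves $D_{J+1}$ unchanged, proves (b), and bounds $R_{J+1}$ below on $(-\infty,u_*]$. For $j\le J$ we have $R_j\ge\int B_J$. So for any prescribed $c_2\in(c_*,c_1)$, a small enough bump gives (a) with $c_2$ in place of $c_1$.

Finally, increase every $v_j$ by $4\epsilon$. Apply to the variable $u$, to $u_*$ and to the $v_j$ the increasing affine map of $[-2\epsilon,1+12\epsilon]$ onto $[0,1]$. The supports now lie in the required open intervals, and $c_2$ becomes $c_2(1+14\epsilon)$. This is below $c_1$ for large $J$. ∎

**Theorem 3.** *For every $c>c_*$ there are $n$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $1+c/\ln\kappa\le\alpha\le4/3$. Then there are a connected graph on $n$ vertices with nonzero Laplacian eigenvalues in $(1,\kappa)$, a loss $f\in\mathcal F_\kappa$ in some finite dimension, and vectors $b_a$, such that the solution $\theta(t)$ of (1) with $\theta(0)=\lambda(0)=0$ approaches a nonconstant periodic function.*

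*Proof.* Fix $c_1\in(c_*,c)$ and apply Lemma 3. In Steps 1–3, all estimates are uniform in $\alpha$.

*Step 1: the graph.* The vertices are the words in $\{1,\dots,n_0\}^J$, where $n_0\ge3$ is chosen below. Let $\Pi_j$ average over words with the same first $j$ letters. With $\ell_0=0$ and $\ell_j=\kappa^{v_j}$, put
$$L=\sum_{j=1}^J(\ell_j-\ell_{j-1})(I-\Pi_{j-1}).$$
This is the Laplacian of a complete graph with positive weights. Its spectral projections are $\Pi_0$ and $\Pi_j-\Pi_{j-1}$, with eigenvalues $\ell_0$ and $\ell_j$.

Let $\phi_a^j$ be the normalized $a$th column of the $j$th projection. Then $\sum_{a'}L_{aa'}\phi_{a'}^j=\ell_j\phi_a^j$. Suppose that $a$ and $a'$ first differ at letter $j_0$, with $j_0=J+1$ if $a=a'$. The inner product $\rho_j=\langle\phi_a^j,\phi_{a'}^j\rangle$ equals $1$ for $j<j_0$, equals $-1/(n_0-1)$ for $j=j_0$, and vanishes for $j>j_0$.

*Step 2: a trigonometric inequality.* For integers $k\ge1$, put
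$$u_k=-1+(\ln k)/H,\qquad \beta_{jk}=B_j(u_k)/k .$$
Let $k_*=\lfloor e^{H(1+u_*)}\rfloor$ and $\sigma=\sum_kD_{J+1}(u_k)$. By Lemma 3(b),
$$\sum_k|D_{J+1}(u_k)|\le Ck_*e^{-\eta H}.$$
Add $|\sigma|/k_*$ to $\beta_{Jk_*}$ if $\sigma>0$, and to $\beta_{0k_*}$ otherwise. We claim that, for suitable $n_0$ and large $\kappa$,
$$\frac{\pi c_1}{2H}\sum_{j,k}\beta_{jk}(1-\rho_j\cos kT)\ \ge\ \Big|\sum_k\Big(\beta_{0k}-\sum_{j\ge1}\rho_j\beta_{jk}\Big)\sin kT\Big| \tag{8}$$
for all $a,a'$ and $T$. It suffices to take $0<T\le\pi$. Put $u(T)=-1-(\ln T)/H$.

The sums $\sum_{k\le x}k^{-1}\sin kT$ are uniformly bounded. They are $O(xT)$, and they equal $(\pi-T)/2+O(1/(xT))$. Also
$$\sum_{k\le x}k^{-1}(1-\cos kT)=(\ln xT)_++O(1).$$
Insert $B_j(u_k)=-\int_{u_k}^\infty B_j'$, and use that $B_j$ is supported in $(-1,1)$. Up to errors $O(1/H)$ that are uniform in $T$, this gives
$$\sum_k\beta_{jk}\sin kT=\frac\pi2B_j(u(T)),\qquad \frac1H\sum_k\beta_{jk}(1-\cos kT)=\int_{u(T)}^\infty B_j,\qquad \frac1H\sum_k\beta_{jk}=\int B_j .$$
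The left side of (8) minus the right side is therefore
$$\frac\pi2\big(c_1R_{j_0}-|D_{j_0}|\big)(u(T))+O(1/n_0)+O(1/H).$$
Fix $n_0$ large, independently of $\kappa$. Lemma 3(a) then proves (8), except when $a=a'$ and $u(T)>u_*$.

In that case $k_*T\le1$. Because of the correction at $k_*$, the right side of (8) equals
$$\Big|\sum_kD_{J+1}(u_k)\Big(\frac{\sin kT}k-\frac{\sin k_*T}{k_*}\Big)\Big|\le Ce^{-\eta H}(k_*T)^3 .$$
The terms with $j=0$ and $k_*/2\le k\le k_*$ contribute at least $(k_*T)^2/(CH)$ to the left side. This proves (8).

*Step 3: a periodic orbit.* Consider only the finitely many pairs with $\beta_{jk}>0$. Put
$$\omega_k=ke^{-H},\quad z_k=(i\omega_k)^\alpha,\quad w_{jk}=w(z_k,\ell_j),\quad G_{jk}=\frac1{w_{jk}+2}+\frac2\kappa .$$
Since $|z_k|=\kappa^{u_k}$, the support conditions give, for some $\eta'>0$,
$$G_{0k}=z_k^{-1}(1+O(\kappa^{-\eta'})),\qquad G_{jk}=z_k\ell_j^{-2}(1+O(\kappa^{-\eta'}))\quad(j\ge1).$$
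Hence $-G_{jk}=|\operatorname{Im}G_{jk}|(\chi_{jk}\pm i)$, with the plus sign exactly when $j=0$. Here
$$\chi_{jk}=\tan\frac{\pi(\alpha-1)}2+O(\kappa^{-\eta'})\ge\frac{\pi c_1}{2H}$$
for large $\kappa$, because $H(\alpha-1)\ge c/(1+c/K)$.

Define
$$Y_a(t)=\Big(\sqrt{\beta_{jk}/|\operatorname{Im}G_{jk}|}\;e^{i\omega_kt}\phi_a^j\Big)_{j,k}.$$
Obtain $x_a^\circ(t)$ by multiplying each component by $-1/(w_{jk}+2)$. Componentwise, $\kappa x_a^\circ/2-Y_a=-(\kappa/2)GY_a$. With $T=e^{-H}(t-t')$, inequality (8) gives
$$\langle-GY_a(t),Y_a(t)-Y_{a'}(t')\rangle=\sum_{j,k}\beta_{jk}\big[\chi_{jk}(1-\rho_j\cos kT)\pm\rho_j\sin kT\big]\ge0 .$$
Thus $Y_a(t)$ is the projection of $\kappa x_a^\circ(t)/2$ onto the closed convex hull $\mathcal C$ of all the points $Y_{a'}(t')$.

The projection onto a closed convex set is the $1$-Lipschitz gradient of a convex function. So there is a $2$-strongly convex $f_0$ with
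$$\nabla f_0(x)=2x+\operatorname{proj}_{\mathcal C}(\kappa x/2).$$
This gradient is $(2+\kappa/2)$-Lipschitz. It vanishes at $0$, since the time average of $Y_a$ is zero. Componentwise, we have
$$wx_a^\circ+\nabla f_0(x_a^\circ)=0. \tag{9}$$

*Step 4: a smooth start.* The orbit (9) presupposes an infinite past, which we now remove. From here on $\kappa$ and $\alpha$ are fixed, and constants may depend on them. With zero initial data, (1) is equivalent to
$$(W\theta)_a+\nabla f(\theta_a)=b_a,\qquad W=\mathcal D^\alpha+L+L^2\mathcal D^{-\alpha}.$$

Let $\vartheta$ be smooth, zero for $t\le1$ and one for $t\ge2$. Obtain $x_a$ from $x_a^\circ$ by replacing each $e^{i\omega t}$ with
$$h_\omega(t)=(i\omega)^{-8}\frac{d^8}{dt^8}\big(\vartheta(t)e^{i\omega t}\big).$$
Then $x_a=0$ on $[0,1]$ and $x_a=x_a^\circ$ on $[2,\infty)$. For $\beta=\pm\alpha$ and $t>2$,
$$\mathcal D^\beta h_\omega(t)-(i\omega)^\beta e^{i\omega t}=\frac{(i\omega)^{-8}}{\Gamma(-\beta-8)}\int_{-\infty}^2(t-y)^{-\beta-9}(\vartheta(y)-1)e^{i\omega y}\,dy .$$
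To see this, first replace $i\omega$ by $s$ with $\operatorname{Re}s>0$. The operator of order $\beta$ with lower terminal $-\infty$ multiplies $e^{st}$ by $s^\beta$, which gives the formula. Then let $s\to i\omega$.

By (9), the residual $r_a=-(Wx)_a-\nabla f_0(x_a)$ is Lipschitz, vanishes on $[0,1]$, and satisfies
$$|r_a|+|\dot r_a|\le C(1+t)^{-6}\quad\text{almost everywhere}. \tag{10}$$

*Step 5: coordinates that record the time and the agent.* Put $\tau=(1+t^\alpha)^{-1}$, $e_\nu(\tau)=E_\alpha(-\nu t^\alpha)$ and $\ell=\ell_J$. By Lemma 1, $e_\nu\in C^1[0,1]$, with $e_\nu(0)=0$ and $e_\nu'(0)=1/(\nu\Gamma(1-\alpha))$.

For $\nu\in(\ell,2\ell)$, the Laplace transform shows that each of
$$1-e_\nu(\tau)\qquad\text{and}\qquad\big(e_\nu(\tau)-e_{\ell^2/\nu}(\tau)\big)\phi_a^J \tag{11}$$
solves (1) from zero data for a shared quadratic loss. For the first, the curvature and $b_a$ both equal $\nu$. For the second, the curvature is $\nu+\ell^2/\nu-\ell$ and $b_a=(\ell^2/\nu-\nu)\phi_a^J$. These curvatures lie in $[2,\kappa/2]$ for large $\kappa$.

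Consider the two quotients
$$\frac{e_\nu(\tau)-e_\nu(\tau')}{\tau-\tau'}\quad\text{on }[0,1]^2,\qquad \frac{e_\nu(\tau)-e_{\ell^2/\nu}(\tau)}\tau\quad\text{on }[0,\tfrac12].$$
They extend continuously to these compact sets, and at each point they are analytic in $\nu>0$. Neither vanishes identically in $\nu$ at any point. This follows from the power series of $E_\alpha$ at $\nu=0$ when $\tau,\tau'>0$ in the first quotient, and from the limit $\nu\to0$ or the value of $e_\nu'(0)$ in all other cases.

By compactness, finitely many $\nu\in(\ell,2\ell)$ suffice to keep each of the two vectors of quotients away from zero. Stack the corresponding solutions (11) into $y_a(t)$, and let $f_1$ be their joint quadratic loss. Since $|\rho_J|\le1/2$ for $a\ne a'$, we obtain
$$\begin{aligned}|y_a(t)-y_{a'}(t')|&\ge|\tau-\tau'|/C&&\text{always},\\|y_a(t)-y_{a'}(t')|&\ge(\tau+\tau')/C&&\text{if }a\ne a'\text{ and }\max(t,t')\ge1 .\end{aligned}\tag{12}$$

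*Step 6: absorbing the residual.* Let $R\ge1$. At the point $P_a(t)=(x_a(t),Ry_a(t))$, prescribe
$$\Psi_0=-\int_t^\infty\langle r_a,\dot x_a\rangle,\qquad\Psi_1=(r_a(t),0).$$
Permuting the letters in each position acts transitively on the agents and isometrically on $\mathcal C$. Hence $\Psi_0$ does not depend on $a$. We check the two differences in Lemma 2 in three cases.

- If $t,t'\le1$, both differences vanish.
- Suppose that $\max(t,t')\ge1$, and that either $a\ne a'$ or one time is at least twice the other. By (12), the distance between the points is at least $R(\tau+\tau')/C$. By (10), $|\Psi_0|+|\Psi_1|\le C\tau^2$, and $x_a$ is bounded. So both differences are at most $C(\tau+\tau')^2$.
- Otherwise $a=a'$, and $t,t'\ge1/2$ are comparable. The distance is then at least $Rt^{-3}|t-t'|/C$. The gradient difference is at most $Ct^{-6}|t-t'|$. The other difference is
$$\Big|\int_t^{t'}\langle r_a(y)-r_a(t),\dot x_a(y)\rangle\,dy\Big|\le Ct^{-6}|t-t'|^2 .$$

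Thus the data are well defined, and Lemma 2 applies with $\delta=C/R$. For large $R$, the extension $\Psi$ has a $1$-Lipschitz gradient. Then
$$f(x,y)=f_0(x)+f_1(y)+\Psi(x,y)$$
belongs to $\mathcal F_\kappa$. Take $b_a$ to be zero in the $x$-coordinates, and $R$ times the vectors of Step 5 in the $y$-coordinates.

By construction, $\theta_a=P_a$ solves (1) from zero data. Its $y$-part converges, and its $x$-part is periodic and nonconstant for $t\ge2$. ∎

**Corollary 1.** *Let $\alpha_*(\kappa)$ be the supremum of all $\alpha'\in[1,2)$ such that (1) converges for every $\alpha\in(1,\alpha']$, every $f\in\mathcal F_\kappa$ and every graph satisfying Assumption 1. Then*
$$\lim_{\kappa\to\infty}\big(\alpha_*(\kappa)-1\big)\ln\kappa=c_* .$$

*Proof.* Combine Theorems 2 and 3. ∎

## 4. Examples

**Example 1** (the constant). The Taylor coefficients of $N$ satisfy $a_0=1$, $a_1=-4$ and
$$(k+1)a_{k+1}=-4a_k-4k^{-1}(1-2^{-k})a_{k-1}\qquad(k\ge1).$$
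Numerical evaluation gives $\Delta(0.70)\approx0.002$, $\Delta(0.72)\approx-0.001$ and $c_*\approx0.71$. No proof above uses these decimal values.

**Example 2** (different Hessians). Let $\delta>0$ be small, and join two agents by an edge of weight $\delta^{-2}/2$. Give them the costs
$$\tfrac12(x^2+y^2)+\tfrac12\big(\delta^{-1}x\pm\delta^{-2}y\big)^2,$$
which have condition number $\kappa=1+\delta^{-2}+\delta^{-4}$. On the invariant subspace $\theta_{1,2}=(x,\pm y)$, $\lambda_{1,2}=(0,\pm\lambda)$, every root of
$$1+\frac{\delta^{-2}}{z+1}+\frac{\delta^{-4}}{w(z,\delta^{-2})+1}=0$$
is an eigenvalue. With $z=\zeta/\delta$, this equation becomes
$$\delta+\frac1{\zeta+\delta}+\frac\zeta{1+\delta\zeta+\delta^2\zeta^2+\delta^3\zeta}=0 .$$
The implicit function theorem gives a root $\zeta=i-\tfrac32\delta+O(\delta^2)$, whose argument is $\pi/2+\tfrac32\delta+O(\delta^2)$. Since $3/2<\pi/2$, Lemma 1 gives exponential growth for all $\alpha\in[1+\kappa^{-1/4},2)$ when $\kappa$ is large. The sharing hypothesis in Theorem 2 is therefore essential.

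**Example 3** (unequal orders). Let $\alpha_1\ne\alpha_2$ lie in $(0,2)$, with $\alpha_1+\alpha_2>2$. Take two agents, a nonzero Laplacian eigenvalue $\ell$, and $f(\theta)=\ell\theta^2/2$. With $s=\ell^{2/(\alpha_1+\alpha_2)}\zeta$, the characteristic equation of the disagreement mode is
$$\zeta^{\alpha_1+\alpha_2}+2\ell^{(\alpha_2-\alpha_1)/(\alpha_1+\alpha_2)}\zeta^{\alpha_2}+1=0 .$$
A suitable $\ell$ makes the middle coefficient arbitrarily small. There is then a root near $e^{i\pi/(\alpha_1+\alpha_2)}$, in the right half-plane. If $b_1\ne b_2$, this root is a pole of the Laplace transform of the solution from zero data, which is therefore unbounded. So once the orders sum to more than two, only equal orders can work at all scales of the loss and the graph.

## 5. Conclusion

Shared curvature lets both orders of the dynamics in [1] exceed one on every connected undirected graph. The admissible excess is $1/3$ for quadratic losses, and $(c_*+o(1))/\ln\kappa$ for smooth strongly convex losses. Without sharing, it is at most $\kappa^{-1/4}$ for large $\kappa$.

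The logarithmic law is asymptotic, and we give no explicit $\kappa_0$. The counterexample uses a number of agents independent of $\kappa$, but a dimension that depends on $\kappa$ and $\alpha$. The critical order in a fixed dimension remains open.
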